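# Adding one photon: an elementary proof of the semiparametric bounds for incoherent imaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tsang used Hilbert-space methods to find the exact semiparametric Cramér-Rao bounds for object moments under direct imaging and spatial-mode demultiplexing (SPADE). I prove the same results by asking how an estimator responds to one extra photon. Unbiasedness determines this response, and the response determines the covariance with every linear estimator. The proof needs no tangent space, projection theorem, or inverse information matrix. With a Gaussian point-spread function, or with SPADE and a bandlimited one, it also dispenses with regularity conditions on the estimator and covers objects made of finitely many point sources.

## I. Introduction

An incoherent object of unknown shape has infinitely many degrees of freedom, and all of them can interfere with the estimation of a single moment. Tsang [1] nevertheless computed the Cramér-Rao bound (CRB) exactly for direct imaging and for the even moments under SPADE [2–4], and showed that linear filters of the photon counts attain it. The two formulas, Eqs. (5.3) and (7.2) below, together with their attainment, are what I call the main theorem of Ref. [1].

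The original proof builds one Hilbert space of random variables and another of detector functions, shows that the second embeds isometrically in the first, and imports the projection form of the semiparametric bound [5]. It then identifies a tangent space for each measurement. Later treatments keep this geometry. Reference [6] obtains lower bounds from parametric submodels, and Ref. [7] gives a general theory based on score tangent spaces and the Riesz representation. Related efficiency results are known for mixture models [8] and emission tomography [9].

Here I compare a rival estimator with the linear one directly. Their difference has zero mean, and it keeps zero mean when a faint point source is added to the object. To first order, such a source contributes one photon. One extra photon therefore leaves the mean of the difference unchanged, which makes the difference uncorrelated with the linear estimator. The rival can only have more variance.

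The tools are classical. Testing optimality against unbiased estimators of zero goes back to Lehmann and Scheffé [10]. The two identities of Sec. III are elementary cases of Mecke's formula and the Poisson perturbation formula [11–13], and I derive both. From Ref. [1] I keep the estimators, the triangular structure of SPADE, and the completeness hypothesis for direct imaging with its Taylor expansion. My contribution is to combine these so that the semiparametric machinery is no longer needed.

Section II defines the bound. Sections III and IV contain the whole proof of optimality. Sections V–VII write out the formulas for direct imaging, known brightness, and SPADE. Section VIII compares the measurements, and Sec. IX concludes. The Appendices examine the completeness hypothesis.

## II. Cramér-Rao bound for Poisson processes

Let the photon record $n$ be a Poisson process with intensity $f(x)\,d\mu(x)$ and finite mean photon number $N$. Write $\nu(h)=\int hf\,d\mu$. If $\nu(h^2)$ and $\nu(g^2)$ are finite, the linear statistics $\check h=\int h\,dn$ and $\check g=\int g\,dn$ obey

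$$
\mathbb E(\check h)=\nu(h),\qquad \operatorname{Cov}(\check h,\check g)=\nu(hg). \tag{2.1}
$$

Let $f$ depend on countably many parameters. Denote its derivative with respect to the $j$th by $K_j$, and put $S_j=K_j/f$. Up to an additive constant, $\check S_j$ is the derivative of the log-likelihood. Wherever these scores appear I assume, with Ref. [1], that $f>0$ almost everywhere and $\nu(S_j^2)<\infty$.

Let $\beta$ be the parameter of interest and $u_j$ its derivative with respect to the $j$th parameter. An estimator $T(n)$ with finite variance $\mathbb V(T)$ is *locally unbiased* if, at the true parameter,

$$
\mathbb E(T)=\beta,\qquad \operatorname{Cov}(T,\check S_j)=u_j\quad\text{for all }j. \tag{2.2}
$$

This is what unbiasedness gives upon differentiation under the expectation. The bound is

$$
\mathrm{CRB}=\inf\{\mathbb V(T):T\text{ obeys Eq. (2.2)}\}. \tag{2.3}
$$

For a finite invertible information matrix $J$, it equals $u^\top J^{-1}u$. It is also the bound defined in Ref. [1, Appendix A], since the projection taken there is the solution $T-\beta$ of Eq. (2.2) with the least variance.

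## III. Adding one photon

The definition of a Poisson process reads

$$
\mathbb E[G(n)]=e^{-N}\sum_{m=0}^\infty\frac1{m!}\int G(\delta_{x_1}+\dots+\delta_{x_m})\prod_{i=1}^m f(x_i)\,d\mu(x_i). \tag{3.1}
$$

For a statistic $Z(n)$ with zero mean and finite variance, define the *response* to a photon at $x$ as

$$
r(x)=\mathbb E[Z(n+\delta_x)], \tag{3.2}
$$

with $r(x)=0$ where the expectation does not exist. The response has two properties.

**It determines covariances.** Put $G=Z\check h$ in Eq. (3.1), where $\nu(h^2)<\infty$, so that $G$ is integrable. By symmetry, the $m$ terms of $\check h=h(x_1)+\dots+h(x_m)$ contribute equally. Since $m/m!=1/(m-1)!$, the sum over the other $m-1$ photons is again of the form (3.1), and

$$
\operatorname{Cov}(Z,\check h)=\nu(rh). \tag{3.3}
$$

Taking $h=r\,1_{|r|\le M}$, applying the Cauchy-Schwarz inequality, and letting $M\to\infty$ also gives $\nu(r^2)\le\mathbb V(Z)<\infty$.

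**It determines the effect of faint light.** Let $g\ge0$ be integrable. A record with intensity $f+tg$ has the law of $n+n'$, where $n'$ is an independent Poisson process with intensity $tg$. If $Z(n+n')$ is integrable, Eq. (3.1) applied to $n'$ gives the absolutely convergent power series

$$
e^{t\int g\,d\mu}\,\mathbb E[Z(n+n')]=t\int rg\,d\mu+t^2(\cdots)+\cdots. \tag{3.4}
$$

If $Z$ has zero mean for all small $t\ge0$, every coefficient vanishes. In particular, $\int rg\,d\mu=0$.

## IV. Incoherent optical imaging

The object is a finite nonzero measure $F$ on the real line, with finite moments $\theta_j=\int y^j\,dF(y)$. It produces the intensity

$$
f(x)=\int H(x|y)\,dF(y),\qquad N=\tau\theta_0, \tag{4.1}
$$

where $\tau>0$ is a conversion factor. Let $\psi$ be the normalized amplitude point-spread function and $\Psi$ its unitary Fourier transform.

For *direct imaging*, $\mu$ is Lebesgue measure and $H(x|y)=H(x-y)$ with $H=\tau|\psi|^2$. The parameters are the $\theta_j$, and Taylor expansion in $y$ gives

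$$
K_j(x)=(-1)^jH^{(j)}(x)/j!. \tag{4.2}
$$

For *SPADE*, the detectors are labeled by $q\in\mathbb N_0$ and $\mu$ is the counting measure. Assume that $d\rho=|\Psi(k)|^2dk$ is even with finite moments, and let $b_q$ be its orthonormal polynomials. Then

$$
H(q|y)=\tau\left|\int b_q(k)e^{-iky}\,d\rho(k)\right|^2. \tag{4.3}
$$

This function is even in $y$. Denote its Taylor coefficient of $y^{2j}$ by $C_{qj}$. The parameters are the $\theta_{2j}$, and orthogonality gives

$$
K_j(q)=C_{qj},\qquad C_{qj}=0\ \text{ for }q>j,\qquad C_{qq}=\frac{\tau}{q!^2}\left(\int b_qk^q\,d\rho\right)^2>0. \tag{4.4}
$$

Call the kernel *complete on* $\mathcal Y\subseteq\mathbb R$ if the conditions $\nu(r^2)<\infty$ and

$$
\int r(x)H(x|y)\,d\mu(x)=0\quad\text{for all }y\in\mathcal Y, \tag{4.5}
$$

with absolutely convergent integrals, imply $\nu(r^2)=0$. The direct-imaging result of Ref. [1] rests on the following condition, used in the rigorous argument of its Appendix D.

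**(D)** The kernel is complete on some $\mathcal Y$, and for $y\in\mathcal Y$ the series $H(x-y)=\sum_jy^jK_j(x)$ can be integrated term by term against any $r$ with $\nu(r^2)<\infty$.

Appendix A verifies (D) for a Gaussian. Appendix B shows that the result fails without completeness.

**Theorem.** *Let $\nu(\tilde\beta^2)<\infty$ and $\check\beta=\int\tilde\beta\,dn$. Let $T$ be an estimator with finite variance at $F$. Assume either of the following.*

*(a) The kernel is complete on $\mathcal Y$. For each $y\in\mathcal Y$ and all small $t\ge0$, $T$ and $\check\beta$ have the same finite mean when the object is $F+t\delta_y$.*

*(b) The measurement is SPADE, or direct imaging obeying (D). At $F$, $T$ and $\check\beta$ have the same mean and the same covariance with every $\check S_j$.*

*Then*

$$
\mathbb V(T)=\nu(\tilde\beta^2)+\mathbb V(T-\check\beta). \tag{4.6}
$$

*Proof.* Let $r$ be the response of $Z=T-\check\beta$. I claim that $r=0$ almost everywhere with respect to $f\,d\mu$.

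In case (a), Eq. (3.4) with $g=H(\cdot|y)$ gives Eq. (4.5), and completeness proves the claim.

In case (b), Eq. (3.3) with $h=S_j$ gives $\int rK_j\,d\mu=0$ for all $j$. For SPADE this reads $\sum_{q\le j}r(q)C_{qj}=0$, so $r(0),r(1),\dots$ vanish in turn. For direct imaging, multiplying by $y^j$ and summing gives Eq. (4.5), and completeness applies again.

Equation (3.3) with $h=\tilde\beta$ now gives $\operatorname{Cov}(Z,\check\beta)=0$. The variances of $\check\beta$ and $Z$ therefore add. ∎

By Eq. (2.1), $\check\beta$ is locally unbiased precisely when

$$
\nu(\tilde\beta)=\beta,\qquad\int\tilde\beta K_j\,d\mu=u_j\quad\text{for all }j. \tag{4.7}
$$

For any such $\tilde\beta$ with $\nu(\tilde\beta^2)<\infty$, case (b) and Eq. (2.3) yield

$$
\mathrm{CRB}=\nu(\tilde\beta^2)=\mathbb V(\check\beta). \tag{4.8}
$$

Case (a) goes beyond Ref. [1]. It bounds the variance of every unbiased estimator, with no differentiability assumption, and it perturbs the object only by physical point sources. In particular, it holds when $F$ has finite support, a case left open in Ref. [1, Appendix B]. Appendices A and C show that it applies to Gaussian direct imaging, Gaussian SPADE, and SPADE with any bandlimited $\psi$.

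It remains to write down $\tilde\beta$.

## V. Moment estimation with direct imaging

Assume (D), and assume as in Ref. [1] that $H$ has finite moments. The binomial theorem gives

$$
\int x^jH(x-y)\,dx=\sum_{k\le j}B_{jk}y^k,\qquad B_{jk}=\binom jk\int x^{j-k}H(x)\,dx. \tag{5.1}
$$

Integration by parts gives $\int x^jK_k\,dx=B_{jk}$ as well, with $B_{jk}=0$ for $k>j$. No boundary terms arise, because every $x^aH^{(k)}(x)$ is integrable by the finiteness of $\nu(x^{2a})$ and $\nu(S_k^2)$.

The matrix $B$ is lower-triangular with diagonal entries $\tau$. With $\tilde\phi=(1,x,x^2,\dots)^\top$, forward substitution defines polynomials $\tilde\theta=B^{-1}\tilde\phi$ that satisfy

$$
\int\tilde\theta_j(x)H(x-y)\,dx=y^j,\qquad\int\tilde\theta_jK_k\,dx=\delta_{jk}. \tag{5.2}
$$

Let $\beta=u^\top\theta$ with finitely many nonzero $u_j$, and take $\tilde\beta=u^\top\tilde\theta$. Then $\check\beta$ is unbiased for every object, Eq. (4.7) holds, and its variance is

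$$
\boxed{\mathrm{CRB}^{(\mathrm{direct})}=u^\top B^{-1}\nu(\tilde\phi\tilde\phi^\top)B^{-\top}u.} \tag{5.3}
$$

Infinitely many nonzero $u_j$ are allowed if $\sum_ju_j\tilde\theta_j$ converges in mean square under $\nu$. Equation (4.7) then passes to the limit by the Cauchy-Schwarz inequality, and Eq. (5.3) is read as the limit of its truncations.

## VI. Constrained Cramér-Rao bound

Suppose that $\theta_0$, and hence $N$, is known. Equation (2.2) is then imposed only for $j\ge1$.

Both measurements obey $\int K_j\,d\mu=\tau\delta_{j0}$. For direct imaging this is Eq. (5.2) for $\tilde\theta_0=1/\tau$. For SPADE, $e^{-iky}$ differs from a polynomial of degree $j$ in $k$ by at most $|ky|^{j+1}/(j+1)!$. Thus $\sum_{q\le j}H(q|y)=\tau+O(y^{2j+2})$, and the coefficient of $y^{2j}$ gives the identity.

Let $\tilde\beta$ be as in Eq. (4.8), and let $T$ be locally unbiased in the constrained model. Define $c$ by $\operatorname{Cov}(T,\check S_0)=u_0+c\tau$. Then $T+cN$ and $\int(\tilde\beta+c)\,dn$ have the same mean and the same covariance with every score. The theorem gives

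$$
\mathbb V(T)\ge\nu(\tilde\beta^2)+2c\beta+c^2N\ge\nu(\tilde\beta^2)-\beta^2/N.
$$

Let $L$ be the detected photon number. Equality holds for the locally unbiased estimator $\check\beta-(\beta/N)(L-N)$, with $\beta$ fixed at its true value. Hence

$$
\mathrm{CRB}_{\theta_0\text{ known}}=\nu(\tilde\beta^2)-\beta^2/N. \tag{6.1}
$$

The estimator $N\check\beta/L$ does not require the true value. Given $L>0$, it averages $N\tilde\beta$ over $L$ independent photons, so its mean is $\beta$ and its variance is $N/L$ times Eq. (6.1).

## VII. Even-moment estimation with SPADE

Let $\beta=\sum_ju_j\theta_{2j}$. The second condition in Eq. (4.7) is the triangular system $\sum_{q\le j}\tilde\beta(q)C_{qj}=u_j$, with solution

$$
\tilde\beta(q)=\sum_{j\le q}u_j\tilde\theta_{2j}(q),\qquad\tilde\theta_{2j}(q)=(C^{-1})_{jq}. \tag{7.1}
$$

For a general aperture, Ref. [1] assumes that this inversion recovers the moments, so that $\nu(\tilde\beta)=\beta$, and that $\nu(\tilde\beta^2)<\infty$. Under the same assumptions, $\check\beta=\sum_q\tilde\beta(q)n(q)$ is unbiased and attains

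$$
\boxed{\mathrm{CRB}^{(\mathrm{SPADE})}=\sum_q\tilde\beta(q)^2f(q)=u^\top C^{-1}DC^{-\top}u,} \tag{7.2}
$$

where $D=\operatorname{diag}(f(0),f(1),\dots)$.

I now prove both assumptions for the two apertures treated in Ref. [1], when finitely many $u_j$ are nonzero. For each aperture I give polynomials $p_j$ such that

$$
\sum_qp_j(q)H(q|y)=\tau y^{2j}. \tag{7.3}
$$

### A. Gaussian point-spread function

For $\psi(z)=(2\pi)^{-1/4}e^{-z^2/4}$, the kernel is $H(q|y)=\tau e^{-y^2/4}(y^2/4)^q/q!$ [2]. The factorial moments of the Poisson distribution give Eq. (7.3) with

$$
p_j(q)=4^jq(q-1)\cdots(q-j+1). \tag{7.4}
$$

### B. Bandlimited point-spread function

For $d\rho=dk/2$ on $[-1,1]$, the $b_q$ are normalized Legendre polynomials. Put $\lambda_{qj}=(q+j)(q+j-1)\cdots(q-j+1)$. Differentiating Legendre's equation gives

$$
-\left[(1-k^2)^{i+1}b_q^{(i+1)}\right]'=(q-i)(q+i+1)(1-k^2)^ib_q^{(i)}.
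$$

Integrating by parts $j$ times then gives, for smooth $g$,

$$
\int(1-k^2)^jg^{(j)}b_q^{(j)}\,d\rho=\lambda_{qj}\int gb_q\,d\rho.
$$

The $b_q^{(j)}$ with $q\ge j$ are therefore the orthogonal polynomials for $(1-k^2)^jd\rho$, with squared norms $\lambda_{qj}$. Parseval's identity for the $j$th derivative of $g=e^{-iky}$ reads

$$
\sum_q\lambda_{qj}H(q|y)=\tau y^{2j}\int(1-k^2)^jd\rho=\tau y^{2j}\frac{(2j)!!}{(2j+1)!!}.
$$

This is Eq. (7.3) with

$$
p_j(q)=\frac{(2j+1)!!}{(2j)!!}\,\lambda_{qj}. \tag{7.5}
$$

### C. Unbiasedness and finite variance

In both examples $H(q|y)\le\tau y^{2q}/q!$. For the Gaussian this is explicit. For the Legendre case, subtract from $e^{-iky}$ in Eq. (4.3) its Taylor polynomial of degree $q-1$, which leaves at most $|y|^q/q!$.

The terms with $q>l$ in Eq. (7.3) thus sum to $O(y^{2l+2})$. Comparing coefficients of $y^{2l}$ shows that $\tilde\theta_{2j}=p_j/\tau$. Integrating Eq. (7.3) over $F$ gives $\nu(\tilde\theta_{2j})=\theta_{2j}$.

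On $\mathbb N_0$, $p_j$ vanishes for $q<j$ and is positive otherwise. Moreover, $p_j^2$ and $p_{2j}$ have equal degree. Hence $p_j^2\le c_j(p_j+p_{2j})$ for some constant $c_j$, and

$$
\nu(\tilde\theta_{2j}^2)\le\frac{c_j}{\tau}(\theta_{2j}+\theta_{4j})<\infty. \tag{7.6}
$$

## VIII. Comparison of imaging methods

Let $F$ be supported in $[-\Delta,\Delta]$ with $\Delta\ll1$, and take $\beta=\theta_k$.

For direct imaging, $\int\tilde\theta_k(x)^2H(x-y)\,dx$ is a polynomial in $y$. Its value at $y=0$ is $a_k/\tau$, where $a_k>0$ depends only on $k$ and $\psi$. Integration over $F$ gives

$$
\mathrm{CRB}^{(\mathrm{direct})}=\frac{\theta_0^2}{N}\,[a_k+O(\Delta)]. \tag{8.1}
$$

For SPADE with even $k$ and either aperture of Sec. VII, Eq. (7.6) gives

$$
\mathrm{CRB}^{(\mathrm{SPADE})}=\frac{\theta_0^2}{N}\,O(\Delta^k). \tag{8.2}
$$

By Eq. (C1), the same order holds for any aperture for which $\sum_{q\ge k/2}\tilde\theta_k(q)^2C_{qq}y^{2q}$ has a positive radius of convergence. This makes explicit the convergence implicit in the order counting of Ref. [1].

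For the Gaussian and $k=2$, the two filters are $(x^2-1)/\tau$ and $4q/\tau$. Their variances are

$$
\mathrm{CRB}^{(\mathrm{direct})}=\frac{2\theta_0+4\theta_2+\theta_4}{\tau},\qquad
\mathrm{CRB}^{(\mathrm{SPADE})}=\frac{4\theta_2+\theta_4}{\tau}. \tag{8.3}
$$

SPADE is better by $2\theta_0/\tau$ for every object. Knowing the brightness lowers both bounds by $\theta_2^2/N$.

## IX. Conclusion

The exact bounds of Ref. [1] follow from one observation: an unbiased estimator responds to an extra photon exactly as the linear estimator does. The same argument handles both measurements, and a shift by a constant handles known brightness.

Two matters remain outside this proof. Reference [1] announces a result for odd moments under SPADE without deriving it, and I have not treated that measurement. The exact direct-imaging bound for an incomplete kernel is also not determined here.

## Appendix A: Condition (D) for the Gaussian

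Here $H(x-y)=H(x)e^{xy-y^2/2}$. Expanding in powers of $y$ gives

$$
\sum_j|y^jK_j(x)|\le M_y(x):=H(x)e^{|xy|+y^2/2}.
$$

Choose $R$ with $F([-R,R])>0$. Then $f(x)\ge cH(x)e^{-R|x|}$ for some $c>0$, so $\int M_y^2/f\,dx<\infty$. Every $\nu(S_j^2)$ is therefore finite. Also, $|r|M_y$ is integrable whenever $\nu(r^2)<\infty$, which justifies term-by-term integration.

Equation (4.5) on an open interval $\mathcal Y$ says that the two-sided Laplace transform of $rH$ vanishes there. Uniqueness of the Laplace transform gives $r=0$ almost everywhere.

## Appendix B: Completeness cannot be omitted

Take $\psi(x)\propto(1+ix)e^{-x^2/4}$. Then $H\propto(1+x^2)e^{-x^2/2}$ is positive and entire, with finite moments and finite $\nu(S_j^2)$. Its Fourier transform,

$$
\int H(x)e^{ikx}dx=\tau(1-k^2/2)e^{-k^2/2},
$$

vanishes at $k=\sqrt2$. The statistic $Z=\int\sin(\sqrt2x)\,dn$ thus has zero mean for every object and is uncorrelated with every score.

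Differentiating the transform shows that the covariance of $Z$ with $\check\theta_1=\tau^{-1}\int x\,dn$ is

$$
\frac{\sqrt2}{e}\int\cos(\sqrt2y)\,dF(y),
$$

which is positive for $\Delta\le1$. For small $c>0$, the estimator $\check\theta_1-cZ$ is unbiased and locally unbiased, and its variance is below Eq. (5.3).

## Appendix C: Completeness for SPADE

This appendix serves only case (a) of the theorem and the remark after Eq. (8.2).

Let $g(k)=\cos ky$ for even $q$ and $g(k)=\sin ky$ for odd $q$. By parity, $H(q|y)=\tau(\int b_qg\,d\rho)^2$. Subtract from $g$ the polynomial of degree below $q$ that interpolates it at the $q$ real zeros of $b_q$. The integral is unchanged, and the interpolation remainder is

$$
\pm\frac{y^q}{q!}\cos(\xi_ky)\,\pi_q(k).
$$

Here $\pi_q$ is the monic multiple of $b_q$, and $\xi_k$ lies in the convex hull of $k$ and those zeros. The product $b_q\pi_q$ has constant sign and integral $\int b_qk^q\,d\rho$. Therefore $H(q|y)$ equals $C_{qq}y^{2q}$ times the square of an average of $\cos(\xi_ky)$, and

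$$
H(q|y)\le C_{qq}y^{2q}. \tag{C1}
$$

If $\rho$ is supported in $[-\kappa,\kappa]$ and $\kappa|y|<\pi/2$, then also

$$
H(q|y)\ge\cos^2(\kappa y)\,C_{qq}y^{2q}. \tag{C2}
$$

For the Gaussian, Eq. (C2) holds with $e^{-y^2/4}$ in place of $\cos^2(\kappa y)$.

In either case, suppose that Eq. (4.5) holds on an interval around the origin. Equation (C2) at a small $y_0\ne0$ gives $\sum_q|r(q)|C_{qq}y_0^{2q}<\infty$. If $m$ were the first index with $r(m)\ne0$, Eq. (C1) would give

$$
\sum_qr(q)H(q|y)=r(m)C_{mm}y^{2m}+O(y^{2m+2}),
$$

which is nonzero for small $y\ne0$. Hence $r=0$, and the kernel is complete.
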